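# Estimating Networks With Jumps: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Kolar and Xing showed that a fused neighborhood selection procedure recovers the partition boundaries and the neighborhoods of a piecewise constant Gaussian graphical model, provided that it returns the right number of blocks. We derive both conclusions from one inequality, obtained by shifting a solution on an interval. The inequality is applied to a bounded number of intervals fixed in advance. In fixed dimension, Chebyshev's inequality is therefore the only concentration bound required. The argument removes a logarithmic factor and permits a growing fusion penalty. The last point matters because, as we also show, the penalties in the original statement produce too many blocks with probability tending to one.

## 1 Introduction

Networks of conditional dependencies often stay unchanged for a while and then change abruptly. To describe such data one has to find both the times of change and the graph in force between them. Suppose that $x_1,\dots,x_n$ are independent and

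$$x_i\sim\mathcal N_p(0,\Sigma^j),\qquad i\in\mathcal B^j:=\{T_{j-1},\dots,T_j-1\},\tag{1}$$

where the boundaries $\mathcal T=\{1=T_0<\dots<T_B=n+1\}$ are unknown. Kolar and Xing (2010) added a fusion penalty to the neighborhood selection method of Meinshausen and Bühlmann (2006). Their main result consists of a theorem on the boundaries and a theorem on the neighborhoods. We restate them together as Theorem 1 and give a short proof of both.

The original proof for the boundaries follows Harchaoui and Lévy-Leduc (2010). It uses the optimality conditions between estimated and true boundaries. This calls for concentration bounds that are uniform over intervals, and for a case analysis of how the two sets of boundaries interlace. Gibberd and Roy (2017) and Le Bars et al. (2020) carry that scheme over to other losses. Qian and Su (2016) and Lin and Poignard (2026) obtain related results, and also rule out underestimation of the number of blocks. The original proof for the neighborhoods builds a primal-dual witness (Wainwright, 2009) on an estimated block, which is random and may contain samples from several distributions.

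Several ingredients of our proof have precedents.

- An estimate that misses a jump cannot be accurate on both sides of it. This observation underlies the screening results of Chan et al. (2014), Lin et al. (2016) and Safikhani and Shojaie (2017), which are the closest arguments to ours for the boundaries.
- Our basic inequality is a primal form of the differenced optimality conditions used by Kolar and Xing. Shifts on an interval appear in Zhang (2019).
- The direction we use to exclude false neighbors comes from the projection argument of van de Geer and Bühlmann (2009, §6).

The simplification comes from the choice of intervals. The inequality holds on *any* interval on which the solution is constant, so we can take non-random intervals inside the true blocks. Each of them carries an i.i.d. sample. Uniform concentration, the case analysis, the contamination terms, the witness and its uniqueness lemma all become unnecessary.

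We recall the estimator in §2, state the results in §3 and conclude in §4. The proofs are in §5. The Appendix records the covariance bound we use and discusses how the hypothesis on the number of blocks must be read.

### Notation Schemes

Write $[n]=\{1,\dots,n\}$ and $[l:r]=\{l,\dots,r-1\}$. The support of a vector $v$ is $S(v)$, and $e_b$ is the $b$-th coordinate vector. For a matrix, $\|\cdot\|_{\rm op}$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum. For finite sets of integers, $h(U,V)=\max_{t\in V}\min_{u\in U}|u-t|$.

A *window* is an interval $I$ of indices contained in one true block $\mathcal B^j$. For a window we put

$$\hat\Sigma_I=\frac1{|I|}\sum_{i\in I}x_ix_i',\qquad E_I=\|\hat\Sigma_I-\Sigma^j\|_{\rm op}.$$

## 2 Graph estimation via Temporal-Difference Lasso

Fix a node $a$, and regard its regression coefficients as vectors in $H=\{v\in\mathbb R^p:v_a=0\}$. With $\Omega^j=(\Sigma^j)^{-1}$, the true coefficient vector on $\mathcal B^j$ is $\theta^j=e_a-\Omega^je_a/\omega^j_{aa}$. It satisfies

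$$v'\Sigma^j(e_a-\theta^j)=0\qquad\text{for all }v\in H.\tag{2}$$

The neighborhood of $a$ is $S^j=S(\theta^j)$, and its non-neighbors form $N^j=[p]\setminus(S^j\cup\{a\})$.

Given non-random $\lambda_1,\lambda_2\ge0$, a *solution* is any minimizer $\hat\beta\in H^n$ of

$$\sum_{i=1}^n\langle x_i,e_a-\beta_i\rangle^2+2\lambda_1\sum_{i=2}^n\|\beta_i-\beta_{i-1}\|_2+2\lambda_2\sum_{i=1}^n\|\beta_i\|_1.\tag{3}$$

The indices $i$ with $\hat\beta_i\ne\hat\beta_{i-1}$, together with $1$ and $n+1$, form the set $\hat{\mathcal T}=\{\hat T_0<\dots<\hat T_{\hat B}\}$. We write $\hat\theta^k$ for the value of $\hat\beta$ on $\hat{\mathcal B}^k=[\hat T_{k-1}:\hat T_k]$.

## 3 Theoretical results

Throughout, $n\to\infty$ and $B$ is fixed. The matrices $\Sigma^j$ may depend on $n$. Kolar and Xing keep $p$ fixed, while we allow any $2\le p=o(n)$.

### 3.1 Assumptions

Let

$$\Delta_{\min}=\min_j|\mathcal B^j|,\qquad \xi_{\min}=\min_{j<B}\|\theta^{j+1}-\theta^j\|_2,\qquad \theta_{\min}=\min_j\min_{b\in S^j}|\theta^j_b|,$$

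and $s=\max\{1,|S^1|,\dots,|S^B|\}$. If every $S^j$ is empty, set $\theta_{\min}=1$. Kolar and Xing also minimize over $a$, which only strengthens the hypotheses. We use three of their assumptions and keep their labels.

**A1.** All eigenvalues of all $\Sigma^j$ lie in a fixed interval $[\phi_{\min},\phi_{\max}]\subset(0,\infty)$.

**A4.** For a fixed $\alpha\in(0,1]$ and all $j$, $\|\Sigma^j_{N^jS^j}(\Sigma^j_{S^jS^j})^{-1}\|_\infty\le1-\alpha$.

**A6.** $T_j=\lfloor n\tau_j\rfloor$ for fixed $0<\tau_1<\dots<\tau_{B-1}<1$.

Their other assumptions are unit variances (A2), bounded jumps (A3) and $\theta_{\min}=\Omega(\sqrt{\log n/n})$ (A5). We do not impose these.

Under A1 we have $\|\Omega^je_a\|_2\le1/\phi_{\min}$ and $\omega^j_{aa}\ge1/\phi_{\max}$. With $\kappa=\phi_{\max}/\phi_{\min}$, it follows that $\|e_a-\theta^j\|_2\le\kappa$. In particular $\theta_{\min}\le\kappa$, and $\xi_{\min}\le2\kappa$ when $B\ge2$.

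**Theorem 1** (Kolar and Xing). *Assume A1, A6 and*

$$\lambda_1\asymp\lambda_2=O\big(\sqrt{\log n/n}\big).\tag{4}$$

*Let $\delta_n\to0$ satisfy $0<n\delta_n\le\Delta_{\min}$ and*

$$\frac{\lambda_1}{n\delta_n\xi_{\min}}\to0,\qquad\frac{\sqrt p\,\lambda_2}{\xi_{\min}}\to0,\qquad\frac{\sqrt{p\log n}}{\xi_{\min}\sqrt{n\delta_n}}\to0.\tag{5}$$

*With probability tending to one, every solution with $\hat B=B$ has the following properties.*

*(i) $\max_{j\in[B]}|\hat T_j-T_j|\le n\delta_n$.*

*(ii) If A4 also holds, then $S(\hat\theta^j)=S^j$ for all $j\in[B]$.*

As in the original proof, the probability being bounded is that $\hat B=B$ *and* a conclusion fails. The Appendix shows that the statement would be false with probabilities conditioned on $\hat B=B$.

### 3.2 Convergence of the partition boundaries

Our only concentration bound is the standard rate for a sample covariance matrix, recalled in the Appendix. Under A1, a non-random window with $|I|\ge p$ satisfies

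$$E_I=O_P\big(\sqrt{p/|I|}\big).\tag{6}$$

Our only use of the objective (3) is the following deterministic lemma.

**Lemma 2.** *Suppose that a solution takes the constant value $\hat\theta$ on a window $I\subset\mathcal B^j$. Then, for every $v\in H$,*

$$v'\hat\Sigma_I(\hat\theta-e_a)\le\frac{2\lambda_1}{|I|}\|v\|_2+\lambda_2\big(\|\hat\theta-v\|_1-\|\hat\theta\|_1\big).\tag{7}$$

*If A1 holds and $E_I\le\phi_{\min}/2$, then also*

$$\|\hat\theta-\theta^j\|_2\le\frac2{\phi_{\min}}\Big(\kappa E_I+\frac{2\lambda_1}{|I|}+\sqrt s\,\lambda_2\Big).\tag{8}$$

Applying (8) on the two sides of each true boundary gives the next theorem.

**Theorem 3.** *Assume A1, $0<n\delta_n\le\Delta_{\min}$ and*

$$\sqrt{\frac p{n\delta_n}}+\frac{\lambda_1}{n\delta_n}+\sqrt s\,\lambda_2=o(\xi_{\min}).\tag{9}$$

*With probability tending to one, every solution satisfies $\hat B\ge B$ and $h(\hat{\mathcal T},\mathcal T)<n\delta_n/2$, and every solution with $\hat B=B$ satisfies $\max_j|\hat T_j-T_j|<n\delta_n/2$.*

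Condition (9) is weaker than (5), and (4) is not assumed. The theorem also contains Kolar and Xing's proposition on over-segmentation, without its hypothesis $B\le\hat B\le B_{\max}$.

### 3.3 Correct neighborhood selection

A second choice of $v$ in (7) identifies the neighborhoods, whatever the value of $\hat B$.

**Theorem 4.** *Assume A1, A4 and*

$$\sqrt{p/n}+\lambda_1/n=o(\lambda_2),\qquad\theta_{\min}\ge3\sqrt s\,\lambda_2/\phi_{\min}.\tag{10}$$

*Fix $\gamma>0$. With probability tending to one, every solution satisfies $S(\hat\theta^k)=S^j$ for all $j,k$ with $|\hat{\mathcal B}^k\cap\mathcal B^j|\ge\gamma n$.*

For fixed $p$, and up to the value of the constant, (10) lists conditions on which the original proof also relies. Kolar and Xing require $r_n\lambda_2^2\to\infty$ and $\lambda_1/(r_n\lambda_2)\to0$ for a block length $r_n\le n$ at the start of their §3.3. Their last step compares $\theta_{\min}$ with a multiple of $\sqrt s\,\lambda_2$.

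These conditions do not all follow from the hypotheses displayed in Theorem 1. The remaining cases are covered by applying (7) to windows of length one.

**Proposition 5.** *Assume A1 and $\lambda_1+\lambda_2\to0$. For every fixed integer $K$, with probability tending to one, every solution has $\hat B>K$.*

So under the literal scaling (4), Theorem 1 holds for a degenerate reason: the event $\hat B=B$ has vanishing probability. Lin et al. (2016, Remarks 3 and 5) voiced a similar concern about small penalties in the scalar problem.

The statistical content of Theorem 1 lies in Theorems 3 and 4, whose proofs use neither (4) nor Proposition 5. For fixed covariance matrices they allow, for example, $\lambda_1=n^{2/3}$, $\lambda_2=n^{-1/4}$ and $n\delta_n=n^{3/4}$.

## 4 Conclusion

One inequality on non-random windows yields both the boundaries and the neighborhoods. Because the windows do not depend on the solution, the conclusions hold for all solutions at once, and samples assigned to a wrong block never enter the analysis. Like the original work, we do not provide a choice of penalties under which $\hat B=B$ is likely. Proposition 5 shows that such penalties cannot both tend to zero.

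## 5 Proofs

### 5.1 Proof of Lemma 2

Replace $\hat\theta$ by $\hat\theta-tv$ on $I$, where $0<t\le1$. The three terms of (3) change as follows.

- The loss changes by $-2t|I|\,v'\hat\Sigma_I(\hat\theta-e_a)+O(t^2)$.
- Only the differences at the two ends of $I$ are affected, so the fusion penalty changes by at most $4t\lambda_1\|v\|_2$.
- By convexity, the last penalty changes by at most $2t|I|\lambda_2(\|\hat\theta-v\|_1-\|\hat\theta\|_1)$.

The total change is nonnegative. Dividing by $2t|I|$ and letting $t\to0$ proves (7).

Put $d=\hat\theta-\theta^j$. By (2), $v'\Sigma^j(\hat\theta-e_a)=v'\Sigma^jd$. Also $\|\hat\theta-e_a\|_2\le\kappa+\|d\|_2$. Replacing $\hat\Sigma_I$ by $\Sigma^j$ in (7) therefore gives

$$v'\Sigma^jd\le\Big(E_I(\kappa+\|d\|_2)+\frac{2\lambda_1}{|I|}\Big)\|v\|_2+\lambda_2\big(\|\hat\theta-v\|_1-\|\hat\theta\|_1\big).\tag{11}$$

Take $v=d$. Since $\|\theta^j\|_1-\|\hat\theta\|_1\le\|d_{S^j}\|_1\le\sqrt s\,\|d\|_2$, we obtain

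$$\phi_{\min}\|d\|_2\le E_I(\kappa+\|d\|_2)+2\lambda_1/|I|+\sqrt s\,\lambda_2 .$$

When $E_I\le\phi_{\min}/2$, this implies (8). ∎

### 5.2 Proof of Theorem 3

The case $B=1$ is trivial, so let $B\ge2$ and $m=\lfloor n\delta_n/2\rfloor$. Since $\xi_{\min}\le2\kappa$, condition (9) gives $p/m\to0$.

Consider the $2(B-1)$ windows $[T_j-m:T_j]$ and $[T_j:T_j+m]$, for $j\in[B-1]$. By (6) and (9), with probability tending to one, each of them has $E_I\le\phi_{\min}/2$ and makes the right side of (8) smaller than $\xi_{\min}/2$.

On this event no solution is constant on $[T_j-m:T_j+m]$. Otherwise its value there would be at distance less than $\xi_{\min}/2$ from both $\theta^j$ and $\theta^{j+1}$. Hence each open interval $(T_j-m,T_j+m)$ contains a point of $\hat{\mathcal T}$, which gives $h(\hat{\mathcal T},\mathcal T)<m$.

Since $2m\le\Delta_{\min}$, these $B-1$ intervals are disjoint and avoid $1$ and $n+1$. Thus $\hat B\ge B$. If $\hat B=B$, each interval contains exactly one of $\hat T_1<\dots<\hat T_{B-1}$, so the $j$-th interval contains $\hat T_j$. ∎

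### 5.3 Proof of Theorem 4

Cut each true block into consecutive windows of length $m=\lfloor\gamma n/2\rfloor$, discarding the remainder. The number of windows is bounded, and every overlap $\hat{\mathcal B}^k\cap\mathcal B^j$ of length at least $\gamma n$ contains one. By (6) and (10), with probability tending to one, all these windows satisfy

$$E_I\le\phi_{\min}/2,\qquad\rho_I:=\kappa E_I+\lambda_1/m<\alpha\lambda_2/4 .$$

Work on this event, and let a solution equal $\hat\theta$ on one of the windows $I\subset\mathcal B^j$. Write $d=\hat\theta-\theta^j$, and drop the index $j$ from $\Sigma$, $S$ and $N$.

By (8) and (10),

$$\|d\|_2<3\sqrt s\,\lambda_2/\phi_{\min}\le\theta_{\min}\le\kappa .$$

Hence $S\subset S(\hat\theta)$.

For the reverse inclusion, define $v\in H$ by $v_N=\hat\theta_N$ and $v_S=-\Sigma_{SS}^{-1}\Sigma_{SN}\hat\theta_N$. Then $(\Sigma v)_S=0$ and $d-v$ is supported on $S$, so $v'\Sigma d=v'\Sigma v\ge0$. By A4, $\|v_S\|_1\le(1-\alpha)\|\hat\theta_N\|_1$. Consequently

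$$\|v\|_2\le2\|\hat\theta_N\|_1,\qquad\|\hat\theta-v\|_1-\|\hat\theta\|_1\le-\alpha\|\hat\theta_N\|_1 .$$

Substituting these bounds and $\|d\|_2\le\kappa$ into (11) gives

$$0\le(4\rho_I-\alpha\lambda_2)\,\|\hat\theta_N\|_1 .$$

The first factor is negative, so $\hat\theta_N=0$. ∎

### 5.4 Proof of Proposition 5

Put $\eta=2\lambda_1+\lambda_2$, and choose integers $k\to\infty$ so slowly that $k\eta\to0$ and $kp=o(n)$. For large $n$, the longest true block contains $K$ disjoint windows of length $kp$. It suffices to show, for each such window $I$, that with probability tending to one no solution is constant on $I$. By (6), we may assume $E_I\le\phi_{\min}/2$.

Suppose that a solution equals $\hat\theta$ on $I$. Since $\|e_a-\hat\theta\|_2\ge1$, the residuals $r_i=\langle x_i,e_a-\hat\theta\rangle$ have mean square

$$(e_a-\hat\theta)'\hat\Sigma_I(e_a-\hat\theta)\ge\phi_{\min}/2 .$$

On the other hand, (7) for the window $\{i\}$ and $v=\pm e_b$ gives $|x_{i,b}r_i|\le\eta$ for all $b\ne a$. Therefore some $i\in I$ has $\max_{b\ne a}|x_{i,b}|\le\eta\sqrt{2/\phi_{\min}}$.

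The density of $(x_{i,b})_{b\ne a}$ is at most $(2\pi\phi_{\min})^{-(p-1)/2}$. The probability that such an $i$ exists is thus at most

$$kp\,(2\eta/\phi_{\min})^{p-1}\le k\,(4\eta/\phi_{\min})^{p-1}\to0 .\qquad∎$$

### 5.5 Proof of Theorem 1

Condition (5) implies (9), so Theorem 3 proves (i).

On the event of Theorem 3, a solution with $\hat B=B$ has $|\hat{\mathcal B}^j\cap\mathcal B^j|\ge\Delta_{\min}-n\delta_n$. By A6, this exceeds $\gamma n$ for a fixed $\gamma>0$ and all large $n$. Theorem 4 then proves (ii) under (10). Up to this point (4) has not been used.

Whether or not (10) holds, (4) allows us to apply Proposition 5 with $K=B$. The probability that some solution has $\hat B=B$ and violates (ii) therefore tends to zero in all cases. ∎

## Appendix

### A collection of known results

We justify (6). Let $I\subset\mathcal B^j$ be non-random, with $m=|I|\ge p$. The $(b,c)$ entry of $\hat\Sigma_I$ has mean $\sigma^j_{bc}$ and variance

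$$\big(\sigma^j_{bb}\sigma^j_{cc}+(\sigma^j_{bc})^2\big)/m\le2\phi_{\max}^2/m .$$

For fixed $p$, (6) follows from Chebyshev's inequality.

For growing $p$, we use Theorem II.13 of Davidson and Szarek (2001). It states that, for $t>0$, all singular values of an $m\times p$ matrix of independent standard normal entries lie within $\sqrt p+t$ of $\sqrt m$, with probability at least $1-2e^{-t^2/2}$. Apply it to the matrix with rows $(\Sigma^j)^{-1/2}x_i$, $i\in I$. With the same probability, $E_I\le\phi_{\max}(2u+u^2)$ for $u=(\sqrt p+t)/\sqrt m$, which gives (6).

### Conditioning on the number of blocks

This subsection is not used in any proof above. It shows that neither part of Theorem 1 holds with probabilities conditioned on $\hat B=B$.

Take $p=B=2$, $\tau_1=1/2$, unit variances, and correlations $1/2$ and $-1/2$ on the two blocks. Let $\lambda_2=\sqrt{\log n/n}$, $\lambda_1=\lambda_2/L$ for a constant $L\ge6$, and $\delta_n=1/(4\sqrt n)$. Then A1–A6, (4), (5) and (10) hold for large $n$. The objective is almost surely strictly convex, so the solution is unique.

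Let $F$ be the event that $\hat B=2$ and $\hat\beta_i\ne0$ for at least $n/4$ indices. For large $n$, each conclusion of Theorem 1, together with $\hat B=2$, implies $F$. We show that $\mathbb P[F\mid\hat B=2]\to0$ when $L$ is large. Below, $c_1,c_2>0$ do not depend on $L$, and $\ell=\lambda_2\log(1/\lambda_2)$.

Write $y_i=x_{i,a}$, let $u_i$ be the other coordinate, and put $g_i(t)=u_i(y_i-u_it)$. We treat $\hat\beta_i$ as a scalar. Inequality (7) on $\{i\}$, with $v=\pm1$ and $v=\pm\hat\beta_i$, gives

$$|g_i(\hat\beta_i)|\le\lambda_2+2\lambda_1,\qquad|g_i(\hat\beta_i)-\lambda_2\operatorname{sgn}\hat\beta_i|\le2\lambda_1\ \text{ if }\hat\beta_i\ne0.\tag{12}$$

*Lower bound on $\mathbb P[\hat B=2]$.* Suppose that $|u_1y_1|\ge1$ and that $|u_iy_i|\le\lambda_2/2$ for all $i\ge2$. The first part of (12) forces $\hat\beta_1\ne0$. By the second part, $\hat\beta_i\ne0$ implies $|u_iy_i|\ge\lambda_2-2\lambda_1>\lambda_2/2$, so $\hat\beta_i=0$ for $i\ge2$. Hence $\hat B=2$.

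The density of $(u_i,y_i)$ is bounded below on $[0,1]^2$, where the region $\{uy\le w\}$ has area at least $w\log(1/w)$. Therefore $\mathbb P[\hat B=2]\ge(c_1\ell)^n$ for large $n$.

*Upper bound on $\mathbb P[F]$.* For fixed $t$ and given $u_i$, the variable $g_i(t)$ is normal with density at most $1/|u_i|$. So for any interval $J$ of length $w\le1/2$,

$$\mathbb P[g_i(t)\in J]\le\mathbb E\min(1,w/|u_i|)=O\big(w\log(1/w)\big),\tag{13}$$

uniformly in $t$ and $J$.

Outside an event of probability at most $4ne^{-n^2/2}$, all $|u_i|$ and $|y_i|$ are at most $n$. Comparing the objective at $\hat\beta$ and at $0$ then gives $|\hat\beta_i|\le n^4$. On $F$, round the two values of $\hat\beta$ away from zero to multiples of $n^{-3}$. This produces one of at most $n^{16}$ sequences $(t_i)$. It preserves signs and changes each $g_i$ by at most $1/n\le\lambda_1$.

Fix one such sequence. By (12), the independent variables $g_i(t_i)$ must lie in prescribed intervals. These have length $6\lambda_1$ at the $n/4$ or more indices where $t_i\ne0$, and length at most $3\lambda_2$ elsewhere. For large $n$, (13) and a union bound give

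$$\mathbb P[F]\le n^{16}(c_2\ell)^nL^{-n/4}+4ne^{-n^2/2}.$$

Since $(c_1\ell)^n=e^{-O(n\log n)}$, the ratio $\mathbb P[F]/\mathbb P[\hat B=2]$ tends to zero once $L>(c_2/c_1)^4$. ∎

## References

Chan, N. H., Yau, C. Y. and Zhang, R.-M. (2014). Group LASSO for structural break time series. *J. Amer. Statist. Assoc.* 109, 590–599.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366.

Gibberd, A. J. and Roy, S. (2017). Multiple changepoint estimation in high-dimensional Gaussian graphical models. arXiv:1712.05786.

Harchaoui, Z. and Lévy-Leduc, C. (2010). Multiple change-point estimation with a total variation penalty. *J. Amer. Statist. Assoc.* 105, 1480–1493.

Kolar, M. and Xing, E. P. (2010). Estimating networks with jumps. arXiv:1012.3795 (the version followed here). Published in *Electron. J. Statist.* 6 (2012), 2069–2106.

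Le Bars, B., Humbert, P., Kalogeratos, A. and Vayatis, N. (2020). Learning the piece-wise constant graph structure of a varying Ising model. *ICML*. arXiv:1910.08512.

Lin, K., Sharpnack, J., Rinaldo, A. and Tibshirani, R. J. (2016). Approximate recovery in changepoint problems, from $\ell_2$ estimation error rates. arXiv:1606.06746.

Lin, Y. and Poignard, B. (2026). Change-point detection in variance-covariance matrix. arXiv:2605.12881.

Meinshausen, N. and Bühlmann, P. (2006). High-dimensional graphs and variable selection with the Lasso. *Ann. Statist.* 34, 1436–1462.

Qian, J. and Su, L. (2016). Shrinkage estimation of regression models with multiple structural changes. *Econometric Theory* 32, 1376–1433.

Safikhani, A. and Shojaie, A. (2017). Structural break detection in high-dimensional non-stationary VAR models. arXiv:1708.02736.

van de Geer, S. A. and Bühlmann, P. (2009). On the conditions used to prove oracle results for the Lasso. *Electron. J. Statist.* 3, 1360–1392.

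Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* 55, 2183–2202.

Zhang, T. (2019). Element-wise estimation error of a total variation regularized estimator for change point detection. arXiv:1901.00914.
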